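\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\one}{{\bf 1}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Lower Bounds for the Nonlinear Emulation of Derivative Feedback in Minimum Phase Port-Hamiltonian Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derivative output feedback can lower the dynamical order of a port-Hamiltonian descriptor system while preserving its structure. We ask how well such a feedback can be emulated on signals of bandwidth $\Omega$ by a causal controller of finite gain, possibly nonlinear and time-varying, if the closed loop must remain passive. For minimum phase systems that are observable at infinity, we prove an explicit positive lower bound on the error for every $\Omega$. If the ideal closed loop is also strictly dissipative at frequency zero, then the least error is asymptotic to $c_*\sqrt{\Omega}\,e^{-\pi\tau_*/(2\Omega)}$ as $\Omega\to0$, where both constants are determined by a convolution equation. In this case linear controllers, even time-varying ones, are worse by a factor of order at least $\Omega^{-1/2}$.
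\end{abstract}

\section{Introduction}\label{S1}

Port-Hamiltonian descriptor systems describe constrained physical systems in terms of their energy, see \cite{MehU23}. Such a model may be singular or of high index, and output feedback is a standard remedy. For unstructured systems this is treated in \cite{BunMN94,ChuCH98}. Chu and Mehrmann \cite{ChuM25} determined when proportional and derivative output feedback gives a closed loop that is regular, of index at most one, and again port-Hamiltonian. For a completely observable system with $n$ states and $m$ independent outputs, their Theorem~5 shows that every dynamical order from $n-m$ to $n$ can be assigned. Asymptotic stability is included in \cite{ChuM24,ShiZ25}.

These results use the exact derivative of the output. It is natural to ask whether they can be strengthened by replacing the differentiator with a controller of finite gain, at least for slowly varying signals. Particular implementations of derivative feedback are known to be fragile \cite{MicVHN09}. We look for a limit that applies to all causal controllers of finite gain. Of the port-Hamiltonian structure we require only the passivity of the closed loop.

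For linear time-invariant controllers, limits of this kind are classical. Cancelling one mass in the presence of one damper is the matching problem of Bode and Fano \cite{Bod45,Fan50}. Related bounds for the approximation of non-passive responses are given in \cite{GusS10,Iva17}. These arguments rely on a transfer function. Time modulation can beat the Bode--Fano limit for pulses that are synchronized with the modulation \cite{ShlH18,Olg26}, while sum rules for linear time-varying loads appear in \cite{Sum26}. In unconstrained $H^\infty$ control, nonlinear controllers have no advantage over linear ones \cite{KhaP86}. We do not know of an earlier determination of the worst-case limit for nonlinear controllers under a passivity constraint, even for one mass.

We treat minimum phase systems that are observable at infinity, with any number of ports. We show that the orders that can be emulated with arbitrarily small error are exactly those from the open-loop order up to $n$. For lower orders we bound the error from below at every bandwidth. Assuming strict dissipation at frequency zero, we then find the exact small-bandwidth asymptotics of the least error. For example, if a mass $\kappa$ with damping $\rho>0$ is to be cancelled on the band $[-\Omega,\Omega]$, then the least error is
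\[
(1+o(1))\sqrt{\frac{2\kappa\rho\Omega}{\pi e}}\,\exp\Bigl(-\frac{\pi\rho}{\kappa\Omega}\Bigr),\qquad \Omega\to0 .
\]
The exponent is that of Bode and Fano, but their prefactor is $2\rho$. So nonlinear controllers beat the linear limit by an unbounded factor, uniformly over all signals in the band, and yet they cannot change its exponent.

Two ideas are taken from elsewhere. We use the spectral representation of the finite Hilbert transform due to Koppelman and Pincus \cite{KopP59}, in a form that we derive below. Our controller monitors the supplied energy and injects damping, as in the time-domain passivity control of Hannaford and Ryu \cite{HanR02}. To reach the optimal constant, it predicts an energy deficit and covers it in advance.

Section~\ref{S2} fixes the setting and states three problems, which are answered in Section~\ref{S3}. Section~\ref{S4} contains conclusions, and the technical lemmas are proved in the appendix.

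\section{Preliminaries and Problem Statement}\label{S2}

Consider the system
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $E,A\in\R^{n,n}$ and $B,C^T\in\R^{n,m}$. Its \emph{order} is $\rank E$. As in \cite{ChuM25}, it is \emph{port-Hamiltonian} if $A=(J-R)Q$, $B=G-P$ and $C=(G+P)^TQ$, where $J=-J^T$, $Q^TP=0$, and $Q^TE$ and $Q^TRQ$ are symmetric positive semidefinite. This implies
\begin{equation}\label{ph}
E^TQ=Q^TE\ge0,\qquad A^TQ+Q^TA\le0,\qquad C=B^TQ.
\end{equation}
Throughout, \eqref{sys} is port-Hamiltonian, \emph{observable at infinity} and \emph{minimum phase}. The last two properties mean that
\begin{equation}\label{ass}
\rank\mat{E\\ C}=n,\qquad \det\mat{sE-A&-B\\ C&0}\ne0\quad\mbox{for }\operatorname{Re}s\ge0.
\end{equation}
The first condition follows from the complete observability assumed in \cite[Theorem~5]{ChuM25}. The second is an additional restriction.

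The \emph{ideal feedback} $u=Fy-K\dot y+v$ leads to
\begin{equation}\label{cl}
(E+BKC)\dot x=(A+BFC)x+Bv,\qquad y=Cx.
\end{equation}
We call $(F,K)$ \emph{structure preserving} if \eqref{cl} is port-Hamiltonian, possibly with another matrix $Q$. We use a variant of the condensed form in \cite[Lemma~3]{ChuM25}.

\begin{lemma}\label{L-form}
There are nonsingular matrices $U,V$ such that $CV=\mat{0&I_m}$ and
\[
U^{-1}EV=\mat{I&0\\0&M},\quad U^{-1}AV=\mat{A_{11}&A_{12}\\A_{21}&A_{22}},\quad U^{-1}B=\mat{0\\I_m},
\]
where $M=M^T\ge0$, $A_{22}+A_{22}^T\le0$, and all eigenvalues of $A_{11}$ have negative real part. Set
\begin{gather*}
Z_0(s)=-A_{22}-A_{21}(sI-A_{11})^{-1}A_{12},\qquad Z=Z_0-F,\\
\Phi(\omega)=\tfrac12\bigl(Z(i\omega)+Z(i\omega)^*\bigr).
\end{gather*}
If $(F,K)$ is structure preserving, then $K=K^T$, $M+K\ge0$, and $\Phi(\omega)\ge0$ for all real $\omega$.
\end{lemma}
\begin{proof} See Section~\ref{A1}. \end{proof}

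We write $L^2=L^2(\R,\R^m)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The $L^1$ norm is $\|\cdot\|_1$, the Euclidean norm is $|\cdot|$, and $a_+=\max\{a,0\}$. The Fourier transform is $\hat y(\omega)=\int e^{-i\omega t}y(t)\,dt$. Let $\cB_\Omega$ be the space of $y\in L^2$ with $\hat y=0$ outside $[-\Omega,\Omega]$, and let $\Pi$ be the orthogonal projection onto it. Transfer functions are identified with the operators they define.

By Lemma~\ref{L-form}, the system \eqref{sys}, at rest at $t=-\infty$, is described by $u=M\dot y+Z_0y$, where $Z_0$ is causal and bounded on $L^2$. The ideal closed loop is
\[
v=M\dot y+Ty,\qquad T(s)=Z(s)+sK.
\]

A \emph{controller} is any causal map $\cC:L^2\to L^2$ with $\|\cC y\|\le c\|y\|$ for some $c<\infty$. It may be nonlinear, time-varying and infinite-dimensional, and $c$ may be arbitrarily large. State feedback is included, since $x$ is a bounded causal function of $y$. The feedback $u=\cC y+v$ gives
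\begin{equation}\label{impl}
v=M\dot y+\cY y,\qquad \cY=Z_0-\cC.
\end{equation}
We regard the closed loop as the set of all pairs $(v,y)$ satisfying \eqref{impl} with $y,\dot y\in L^2$. The controller is \emph{admissible} if this closed loop is passive, that is, if $\int_{-\infty}^t y^Tv\ge0$ for all such pairs and all $t$. Its \emph{error} is
\[
\eps(\cC,\Omega)=\sup_{0\ne y\in\cB_\Omega}\frac{\|\cC y-(Fy-K\dot y)\|}{\|y\|}
=\sup_{0\ne y\in\cB_\Omega}\frac{\|\cY y-Ty\|}{\|y\|}.
\]
This compares the inputs that the two closed loops need in order to produce the same output. Let $\eps(\Omega)$ be the infimum of the error over all admissible controllers, and $\eps_{\rm lin}(\Omega)$ the infimum over the linear, possibly time-varying, ones. We address three problems.

a) \emph{Emulation with arbitrary accuracy:} Decide for which feedbacks and orders $\eps(\Omega)=0$, and bound $\eps(\Omega)$ from below otherwise.

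b) \emph{Optimal accuracy:} Find the asymptotic behavior of $\eps(\Omega)$ as $\Omega\to0$.

c) \emph{Linear versus nonlinear controllers:} Decide whether linear controllers reach this accuracy.

\section{Main Results}\label{S3}

Let $(F,K)$ be structure preserving. For $0\ne y\in\cB_\Omega$ put
\[
N=\|y\|^2,\qquad S(t)=\int_{-\infty}^t|y|^2,\qquad D(t)=-\int_{-\infty}^t y^TTy,\qquad f=y\one_{(-\infty,0)}.
\]
Since $y$ is analytic, $S$ is positive and strictly increasing. We call $D$ the \emph{energy deficit}. By the causality of $Z$ and Parseval's identity,
\begin{equation}\label{def}
-D(0)=\frac1{2\pi}\int\hat f^*\Phi\hat f\,d\omega+\frac12y(0)^TKy(0).
\end{equation}

The first lemma says that a controller of finite gain cannot use the energy $\frac12y^TMy$ to cover a deficit.

\begin{lemma}\label{L-pass}
A controller is admissible if and only if
\begin{equation}\label{Ypass}
\int_{-\infty}^t y^T\cY y\ge0\qquad\mbox{for all $t$ and all $y$ with $y,\dot y\in L^2$.}
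\end{equation}
In that case every $0\ne y\in\cB_\Omega$ satisfies
\begin{equation}\label{basic}
D(0)\le\eps(\cC,\Omega)\sqrt{S(0)N}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\int_{-\infty}^ty^Tv=\frac12y(t)^TMy(t)+\int_{-\infty}^ty^T\cY y$, so \eqref{Ypass} is sufficient. For the converse, let $y_\delta$ agree with $y$ up to time $t$, go linearly to zero on $[t,t+\delta]$, and vanish afterwards. Passivity at time $t+\delta$ and causality give
\[
0\le\int_{-\infty}^ty^T\cY y+\int_t^{t+\delta}y_\delta^T\cY y_\delta .
\]
The last term is $O(\sqrt\delta)$, because $\|\cY y_\delta\|$ stays bounded as $\delta\to0$. This proves \eqref{Ypass}. Taking $t=0$ in \eqref{Ypass} gives $D(0)\le\langle f,\cY y-Ty\rangle$, which implies \eqref{basic}.
\end{proof}

The second lemma provides coordinates in which both $S(0)$ and $N$ are diagonal. From now on $\gamma=\Omega/\pi$.

\begin{lemma}\label{L-trans}
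There is a linear bijection $y\mapsto\ph$ from $\cB_\Omega$ onto the space of functions $\ph:\R\to\R^m$ with $e^{|\theta|/(2\gamma)}\ph(\theta)\in L^2$ such that
\begin{equation}\label{four}
\hat\ph(\nu)=\frac{\Omega}{i\sinh\Omega\nu}\,\hat f(\Omega\coth\Omega\nu)
\end{equation}
and
\begin{align*}
y(0)&=\int\ph\,d\theta, & S(0)&=\int(1+e^{-\theta/\gamma})|\ph|^2d\theta,\\
\|\Pi f\|^2&=\int e^{-\theta/\gamma}|\ph|^2d\theta, & N&=\int(1+e^{-\theta/\gamma})(1+e^{\theta/\gamma})|\ph|^2d\theta .
\end{align*}
\end{lemma}
\begin{proof} See Section~\ref{A2}. \end{proof}

We can now answer Problem a).

\begin{theorem}\label{T1}
Let \eqref{sys} be port-Hamiltonian and satisfy \eqref{ass}, let $(F,K)$ be structure preserving, and let $\Omega>0$.

(i) If $K\ge0$, then $\eps(\Omega)=\eps_{\rm lin}(\Omega)=0$.

(ii) Let $\xi\in\R^m$ be a unit vector with $\kappa=-\xi^TK\xi>0$. With $\rho=\sup_\omega\xi^T\Phi(\omega)\xi$ and $\beta=\kappa\Omega/(2\pi)$ we have
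\begin{equation}\label{explicit}
\eps(\Omega)\ge2\sqrt{\frac{\beta(\rho+\beta)}{e}}\,\exp\Bigl(-\frac{\pi\rho}{\kappa\Omega}\Bigr).
\end{equation}

(iii) If $r=\rank(E+BKC)<\rank E$, then (ii) applies with $\kappa$ at least the $(n-r)$-th smallest eigenvalue of $M$, which is positive. The orders of the regular port-Hamiltonian closed loops \eqref{cl} of index at most one that have $\eps(\Omega)=0$ are exactly the integers $r$ with
\[
\rank E\le r\le n.
\]
\end{theorem}
\begin{proof}
(i) Take $\cC=F-sK/(1+\delta s)$ with $\delta>0$. Then $\cY=Z+sK/(1+\delta s)$ is stable and has positive semidefinite Hermitian part on the imaginary axis, so \eqref{Ypass} holds. The error is at most $\delta\Omega^2\|K\|$.

(ii) Let $\eta>0$ and $\lambda=1/(1+e^{\theta/\gamma})$, and let $y$ correspond to
\[
\ph=\frac{\xi}{(1+e^{-\theta/\gamma})\bigl(1+\eta(1+e^{\theta/\gamma})\bigr)}
=\frac{\lambda(1-\lambda)}{\lambda+\eta}\,\xi .
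\]
By \eqref{four} and analyticity, $y$ is a scalar function times $\xi$. Since $\gamma\,d\lambda=-\lambda(1-\lambda)\,d\theta$, Lemma~\ref{L-trans} gives
\[
\xi^Ty(0)=S(0)+\eta N=\gamma\int_0^1\frac{d\lambda}{\lambda+\eta}=\gamma\log(1+1/\eta).
\]
Choose $\eta$ such that $\log(1+1/\eta)=1+\rho/\beta$. Then $\frac\kappa2\xi^Ty(0)=\rho+\beta$, and \eqref{def} yields
\begin{align*}
D(0)&\ge(\rho+\beta)(S(0)+\eta N)-\rho S(0)\\
&=\beta S(0)+(\rho+\beta)\eta N\ \ge\ 2\sqrt{\beta(\rho+\beta)\eta\,S(0)N}.
\end{align*}
As $\eta\ge e^{-1-\rho/\beta}$, the claim follows from \eqref{basic}.

(iii) We have $\dim\ker(M+K)=n-r>n-\rank E=\dim\ker M$. On $\ker(M+K)$ it holds that $-\xi^TK\xi=\xi^TM\xi$, so the first assertion follows from the Courant--Fischer theorem.

If $\rank E\le r\le n$, take $F=-I$ and $K\ge0$ with $\rank(M+K)=r-n+m$. Then \eqref{cl} is port-Hamiltonian with the same $Q$ and with $R+BB^T$ in place of $R$. The compression of $A_{22}-I$ to $\ker(M+K)$ is nonsingular, so \eqref{cl} is regular and of index at most one. Now (i) applies.
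\end{proof}

\begin{remark}
Let $-\kappa<0$ be the smallest eigenvalue of $K$. Emulating only the positive part of $K$, as in (i), shows that $\eps(\Omega)\le\kappa\Omega$. If $\Phi=0$, then \eqref{explicit} gives $\eps(\Omega)\ge\kappa\Omega/(\pi\sqrt e)$. So in the lossless case no controller gains more than the factor $\pi\sqrt e<5.2$ over omitting the negative part of $K$.
\end{remark}

For the rest of this section we assume that
\begin{equation}\label{ass2}
K\not\ge0,\qquad H:=\Phi(0)>0.
\end{equation}
The second condition is what we call \emph{strict dissipation at frequency zero}. It holds whenever $F+F^T<0$.

The function $\Phi(1/\nu)-H$ is rational in $\nu$, has no real poles, and vanishes at infinity. It is therefore the Fourier transform of a real matrix function $k_0$ which is a decaying exponential polynomial on each half-line, with $k_0(-\theta)=k_0(\theta)^T$. The kernel $k=k_0+\frac12K$ is bounded and of bounded variation. For $\ph\in L^1\cap L^2$ set
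\begin{equation}\label{q}
\begin{split}
q(\ph)&=\langle\ph,H\ph+k*\ph\rangle\\
&=\frac1{2\pi}\int\hat\ph(\nu)^*\Phi(1/\nu)\hat\ph(\nu)\,d\nu+\frac12\Bigl(\int\ph\Bigr)^TK\Bigl(\int\ph\Bigr).
\end{split}
\end{equation}
Functions on an interval are extended by zero. Define
\begin{align*}
\tau_*&=\sup\{\tau>0:\ q\ge0\mbox{ on }L^2(0,\tau)\},\\
\cN&=\{\ph_0\in L^2(0,\tau_*):\ H\ph_0+k*\ph_0=0\mbox{ on }(0,\tau_*)\}.
\end{align*}

\begin{lemma}\label{L-null}
We have $0<\tau_*<\infty$ and $0<\dim\cN<\infty$. Every nonzero $\ph_0\in\cN$ is Lipschitz continuous on $[0,\tau_*]$ and satisfies $\ph_0(\tau_*)\ne0$. Moreover, $\hat\ph_0(\nu)=p(\nu)+e^{-i\tau_*\nu}\tilde p(\nu)$ with rational vector functions $p$ and $\tilde p\ne0$.
\end{lemma}
\begin{proof} See Section~\ref{A3}. \end{proof}

For $\ph_0\in\cN$ with $\|\ph_0\|=1$ put
\begin{equation}\label{ab}
a=\ph_0(\tau_*)^TH\ph_0(\tau_*)>0,\qquad b=\ph_0(\tau_*)^TH(\log H)\ph_0(\tau_*).
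\end{equation}
Taking the maximum over all such $\ph_0$, define
\begin{equation}\label{cstar}
c_*=\Bigl(\frac4\pi\max_{\ph_0}\,a\,e^{b/a-1}\Bigr)^{1/2},\qquad \Gamma=e^{-\pi\tau_*/\Omega}.
\end{equation}
Below, $o(\cdot)$ and $O(\cdot)$ refer to $\Omega\to0$. The next two lemmas describe the signals that produce a deficit.

\begin{lemma}\label{L-test}
There are signals $0\ne y\in\cB_\Omega$ with
\[
D(0)\ge(c_*-o(1))\sqrt{\Omega\Gamma S(0)N},\qquad \|\Pi f\|^2=O(\Omega)\,S(0).
\]
\end{lemma}

\begin{lemma}\label{L-crit}
For $\Omega<1$ and $0\ne y\in\cB_\Omega$ define $t_0$ by $S(t_0)=\Omega^4\Gamma N$, and set
\[
\Delta(t)=D(t)_+/S(t),\qquad \bar\Delta(t)=\sup_{t'\ge t}\Delta(t').
\]
The following statements hold uniformly in $y$.

(i) $\bar\Delta(t_0)=o(1)$.

(ii) For each $\vartheta\in(0,1)$ there is $h>0$ such that, for all small $\Omega$, we have $S(t-h)\le\vartheta S(t)$ whenever $t\ge t_0$ and $D(t)>0$.

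(iii) $\int_{t_0}^\infty\bar\Delta^2|y|^2\,dt\le(c_*^2+o(1))\,\Omega\Gamma N$.
\end{lemma}

Lemmas~\ref{L-test} and~\ref{L-crit} are proved in Sections~\ref{A4} and~\ref{A5}. They lead to the answer to Problem b).

\begin{theorem}\label{T2}
Let \eqref{sys} be port-Hamiltonian and satisfy \eqref{ass}, and let $(F,K)$ be structure preserving and satisfy \eqref{ass2}. Then
\[
\eps(\Omega)=(c_*+o(1))\,\sqrt\Omega\,\exp\Bigl(-\frac{\pi\tau_*}{2\Omega}\Bigr),\qquad\Omega\to0.
\]
The upper bound is achieved by time-invariant nonlinear controllers.
\end{theorem}
\begin{proof}
The lower bound follows from \eqref{basic} and Lemma~\ref{L-test}. For the upper bound we construct $\cY$, and hence $\cC=Z_0-\cY$. Fix $\vartheta\in(0,1)$ and take $h$ from Lemma~\ref{L-crit}(ii).

\emph{Filters.} Let $j=\lceil1/\Omega\rceil$, $\delta=\Omega^j$, and
\[
d(s)=\sum_{l=1}^j\Bigl(\frac s{1+s}\Bigr)^l=s-s\Bigl(\frac s{1+s}\Bigr)^j,\qquad T_1=Z+dK.
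\]
Then $|d(s)|\le j$ for $\operatorname{Re}s\ge0$, and $|d(i\omega)-i\omega|\le\delta$ for $|\omega|\le\Omega$. So $T_1$ and $e^{hd}$ are causal and bounded, and $T_1$ has norm $O(1/\Omega)$. Note that $\delta=o(\Omega^4\Gamma^2)$.

For arbitrary $y\in L^2$, define $S$ as before and put
\[
\tilde y(t)=(e^{hd}y)(t-h),\qquad \tilde S(t)=\int_{-\infty}^t|\tilde y|^2,\qquad \tilde D(t)=-\int_{-\infty}^t\tilde y^TT_1\tilde y .
\]
The values of these functions up to time $t+h$ depend only on $y$ up to time $t$.

\emph{The controller.} As long as $S(t)=0$, set $w(t)=(\cY y)(t)=0$. When $S(t)>0$, set
\begin{gather*}
\alpha(t)=\Gamma+\min\Bigl\{1,\ \frac1{1-\vartheta}\max_{t\le t'\le t+h}\frac{\tilde D(t')_+}{\tilde S(t')+\delta S(t)}\Bigr\},\\
w=T_1y+\alpha y,\qquad \sigma(t)=\frac1{S(t)}\int_{-\infty}^ty^Tw,\\
\cY y=\psi'(\sigma)\,w+\bigl(\psi(\sigma)-\sigma\psi'(\sigma)\bigr)\,y .
\end{gather*}
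Here $\psi(\sigma)=\Gamma/4+\sigma_+^2/\Gamma$ for $\sigma\le\Gamma/2$, and $\psi(\sigma)=\sigma$ for $\sigma\ge\Gamma/2$. This function is positive and continuously differentiable, with $0\le\psi'\le1$ and $0\le\psi-\sigma\psi'\le\Gamma/4$. Hence
\begin{equation}\label{gain}
|\cY y-T_1y|\le|T_1y|+3|y|
\end{equation}
pointwise. So $\cY$ has finite gain, and it is causal and time-invariant by construction.

\emph{Admissibility.} Differentiation gives $\frac d{dt}\bigl(S\psi(\sigma)\bigr)=y^T\cY y$. Moreover, $S\psi(\sigma)\le\Gamma S/4+|\int_{-\infty}^ty^Tw|$, which tends to zero with $S$. Therefore
\[
\int_{-\infty}^ty^T\cY y=S(t)\psi(\sigma(t))\ge0
\]
for every $y\in L^2$, and Lemma~\ref{L-pass} applies.

\emph{The error.} Let $0\ne y\in\cB_\Omega$. Each of $\|T_1y-Ty\|$, $\|\tilde y-y\|$ and $\|T_1\tilde y-Ty\|$ is $O(\delta\sqrt N)$. Thus $\tilde S-S$ and $\tilde D-D$ are $O(\delta N)$, uniformly in time. For $t'\ge t_0$ we have $\delta N=o(\Gamma)S(t')$, so the quotient in the definition of $\alpha$ equals $\Delta(t')+o(\Gamma)$. Here we used Lemma~\ref{L-crit}(i), which also shows that this quotient is $o(1)$. It follows that
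\begin{align}
\alpha(t)&\ge\Gamma+\frac{\Delta(t')}{1-\vartheta}-o(\Gamma) &&\mbox{if } t'\ge t_0\mbox{ and }t'-h\le t\le t',\label{al1}\\
\alpha(t)&\le2\Gamma+\frac{\bar\Delta(t)}{1-\vartheta} &&\mbox{if } t\ge t_0.\label{al2}
\end{align}
Since $\alpha\ge\Gamma$ everywhere, \eqref{al1} and Lemma~\ref{L-crit}(ii) give, for $t'\ge t_0$,
\begin{align*}
\int_{-\infty}^{t'}y^Tw&\ge-D(t')+(\Gamma-o(\Gamma))S(t')+\frac{\Delta(t')}{1-\vartheta}\bigl(S(t')-S(t'-h)\bigr)\\
&\ge(\Gamma-o(\Gamma))S(t').
\end{align*}
For small $\Omega$ we thus have $\sigma\ge\Gamma/2$ on $[t_0,\infty)$, and there $\cY y-T_1y=\alpha y$. By \eqref{al2} and Lemma~\ref{L-crit}(iii),
\[
\|\cY y-T_1y\|_{L^2(t_0,\infty)}\le\Bigl(\frac{c_*}{1-\vartheta}+o(1)\Bigr)\sqrt{\Omega\Gamma N}.
\]
By \eqref{gain} and the causality of $T_1$,
\[
\|\cY y-T_1y\|_{L^2(-\infty,t_0)}=O(1/\Omega)\sqrt{S(t_0)}=O(\Omega)\sqrt{\Gamma N}.
\]
Altogether $\eps(\cC,\Omega)\le(c_*/(1-\vartheta)+o(1))\sqrt{\Omega\Gamma}$. Since $\vartheta$ was arbitrary, the theorem follows.
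\end{proof}

The answer to Problem c) is negative. The reason is that the error of a linear time-invariant controller stays in the band, while the truncated signals $f$ of Lemma~\ref{L-test} lie almost entirely outside it.

\begin{theorem}\label{T3}
Under the assumptions of Theorem~\ref{T2} there is $c>0$ such that, for all small $\Omega$,
\[
\eps_{\rm lin}(\Omega)\ge c\,\Omega^{-1/2}\,\eps(\Omega).
\]
\end{theorem}
\begin{proof}
Let $\cC$ be linear and admissible, with error $\eps_0$. We use the standard device of averaging over time shifts. Let $U_t$ be the shift by $t$, and set $\cY_L=\frac1{2L}\int_{-L}^LU_{-t}\cY U_t\,dt$. These operators are uniformly bounded, so they have a cluster point $\bar\cY$ in the weak operator topology as $L\to\infty$.

Both \eqref{Ypass} and the bound $\|\cY y-Ty\|\le\eps_0\|y\|$ on $\cB_\Omega$ are preserved by shifts, averages and weak limits. Since $\|U_{-t}\cY_LU_t-\cY_L\|\le|t|\,\|\cY\|/L$, the operator $\bar\cY$ commutes with all shifts. It is therefore a Fourier multiplier and maps $\cB_\Omega$ into itself. For $y\in\cB_\Omega$ we obtain
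\[
D(0)\le\langle f,\bar\cY y-Ty\rangle=\langle\Pi f,\bar\cY y-Ty\rangle\le\eps_0\|\Pi f\|\sqrt N .
\]
Lemma~\ref{L-test} now gives $\eps_0\ge c'\sqrt\Gamma$ with $c'>0$ independent of $\cC$ and $\Omega$. The claim follows from Theorem~\ref{T2}.
\end{proof}

\begin{remark}\label{R-ex}
Consider $\kappa\dot y=-\rho y+u$ with $\kappa,\rho>0$. The feedback $F=0$, $K=-\kappa$ lowers the order from one to zero. Here $q(\ph)=\rho\|\ph\|^2-\frac\kappa2(\int\ph)^2$, so
\[
\tau_*=\frac{2\rho}\kappa,\qquad \ph_0=\tau_*^{-1/2},\qquad a=\frac\kappa2,\qquad \frac ba=\log\rho,\qquad c_*^2=\frac{2\kappa\rho}{\pi e}.
\]
This gives the formula in the introduction. It also shows that \eqref{explicit} is asymptotically an equality for this system, so neither its exponent nor its constant can be improved.

For a linear time-invariant controller, $\kappa s+\cY(s)$ is a passive impedance that approximates $\rho$ on the band. By the Bode--Fano bound, its reflection coefficient cannot stay below $e^{-\pi\rho/(\kappa\Omega)}$ there. The error is then at least $(2\rho-o(1))e^{-\pi\rho/(\kappa\Omega)}$.
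\end{remark}

\begin{remark}
The lower bounds need no well-posedness of the closed loop. The controller in Theorem~\ref{T2} gives a passive closed loop with storage $\frac12y^TMy+S\psi(\sigma)$. We do not claim that this closed loop has a finite-dimensional port-Hamiltonian representation, or that $v$ determines $y$ uniquely.

If $E$ is nonsingular, solutions from rest exist for every $v\in L^2(0,t_1)$. Indeed, $\cY$ is continuous on $L^2$ by dominated convergence. So the map $y\mapsto M^{-1}\int_0^t(v-\cY y)$ is continuous and compact on $L^2(0,t_1)$, and Gronwall's inequality gives the bound needed in Schaefer's fixed point theorem.
\end{remark}

\section{Concluding Remarks}\label{S4}

For minimum phase port-Hamiltonian descriptor systems that are observable at infinity, the range of orders $n-m\le r\le n$ from \cite{ChuM25} shrinks to $\rank E\le r\le n$ when the feedback must be emulated to arbitrary accuracy with finite gain and a passive closed loop. Under strict dissipation at frequency zero, we have determined the least error for the remaining orders up to a factor $1+o(1)$ at small bandwidth, and shown that only nonlinear controllers reach it. We have not treated zeros on the imaginary axis, the sharp asymptotics for singular $\Phi(0)$, or the exact value of $\eps(\Omega)$ at a fixed bandwidth.

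\section{Appendix}

\subsection{Proof of Lemma~\ref{L-form}}\label{A1}

By \eqref{ass}, $B$ and $C$ have rank $m$. Let the columns of $V_1$ form a basis of $\ker C$. Suppose that $Ex=Bu$ and $Cx=0$. Then $x^TQ^TEx=x^TC^Tu=0$, so $0=Q^TEx=C^Tu$. Hence $u=0$, and $x=0$ by \eqref{ass}. This shows that $U=\mat{EV_1&B}$ is nonsingular.

For a right inverse $V_0$ of $C$, write $EV_0=EV_1Y+BM$ and set $V=\mat{V_1&V_0-V_1Y}$. This gives the stated block forms. The determinant in \eqref{ass} is a nonzero multiple of $\det(sI-A_{11})$, which proves the claim about $A_{11}$.

Let \eqref{cl} be port-Hamiltonian with a matrix $Q$. The relations \eqref{ph} then hold for the transformed closed loop with $\hat Q=U^TQV$. The third relation says that the last block row of $\hat Q$ is $\mat{0&I}$. The first then gives $\hat Q=\operatorname{diag}(Q_{11},I)$, with $Q_{11}$ and $M+K$ symmetric positive semidefinite.

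For $\xi\in\mathbb C^m$ let $z=(i\omega I-A_{11})^{-1}A_{12}\xi$. The transformed matrix $A+BFC$ maps $(z,\xi)$ to $(i\omega z,-Z(i\omega)\xi)$, so the second relation gives $\xi^*\Phi(\omega)\xi\ge0$. Finally, the case $F=K=0$ yields $M=M^T\ge0$ and $A_{22}+A_{22}^T\le0$. Hence $K$ is symmetric. \qed

\subsection{Proof of Lemma~\ref{L-trans}}\label{A2}

We first define $\ph$ for every $f\in L^2(-\infty,0)$. For $0<p<1/(2\gamma)$, $c=\Omega\tan\Omega p$ and $\xi\in\R^m$, assign to $f(t)=e^{ct}\xi$ the function
\[
\ph(\theta)=\frac{\cos\Omega p}{\Omega}\,\frac{e^{p\theta}}{2\cosh(\theta/(2\gamma))}\,\xi .
\]
We have $\hat f(\omega)=\xi/(c-i\omega)$ and
\[
\int\frac{e^{-z\theta}\,d\theta}{2\cosh(\theta/(2\gamma))}=\frac\Omega{\cos\Omega z},\qquad |\operatorname{Re}z|<\frac1{2\gamma}.
\]
These formulas give \eqref{four}, as well as
\begin{equation}\label{four2}
\bigl(e^{-\theta/(2\gamma)}\ph\bigr)^{\wedge}(\nu)=\frac\Omega{\cosh\Omega\nu}\,\hat f(\Omega\tanh\Omega\nu).
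\end{equation}
Both identities extend to linear combinations. The substitutions $\omega=\Omega\coth\Omega\nu$ and $\omega=\Omega\tanh\Omega\nu$ show that
\[
\|f-\Pi f\|^2=\|\ph\|^2,\qquad \|\Pi f\|^2=\int e^{-\theta/\gamma}|\ph|^2d\theta.
\]
The exponentials span a dense subspace of $L^2(-\infty,0)$. So $f\mapsto\ph$ extends to an isometry into $L^2((1+e^{-\theta/\gamma})d\theta)$, for which all these identities hold. If $\phi$ is orthogonal to its range, then $\int e^{(p-1/(2\gamma))\theta}\phi\,d\theta=0$ for $0<p<1/(2\gamma)$. By uniqueness of the two-sided Laplace transform, $\phi=0$. The isometry is therefore unitary.

Let $\Lambda:\cB_\Omega\to L^2(-\infty,0)$ be the restriction map, which is injective. Since $\langle\Lambda\Lambda^*f,f\rangle=\|\Pi f\|^2$, the operator $\Lambda\Lambda^*$ multiplies $\ph$ by $1/(1+e^{\theta/\gamma})$. In particular it is injective, so $\Lambda$ is the product of $(\Lambda\Lambda^*)^{1/2}$ and a unitary operator. This gives the range of $y\mapsto\ph$ and the formula for $N$.

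Finally, for $y\in\cB_\Omega$ we have $\ph\in L^1$. By \eqref{four}, $-i\omega\hat f(\omega)$ tends to $\hat\ph(0)$ as $\omega\to\infty$. Integration by parts shows that $-i\omega\hat f(\omega)-y(0)$ is square integrable. Hence $y(0)=\hat\ph(0)$. \qed

\subsection{Proof of Lemma~\ref{L-null}}\label{A3}

Since $k$ is bounded and $H>0$, we have $\tau_*>0$. With $\xi,\kappa,\rho$ as in Theorem~\ref{T1}(ii), $q(\xi\one_{(0,\tau)})\le\rho\tau-\kappa\tau^2/2$, so $\tau_*<\infty$.

On $L^2(0,\tau_*)$ the operator of $q$ is positive semidefinite and a compact perturbation of $H$. Hence $\cN$ is finite-dimensional and, for some $c>0$,
\begin{equation}\label{coer}
q(\ph)\ge c\,\operatorname{dist}(\ph,\cN)^2,\qquad\ph\in L^2(0,\tau_*).
\end{equation}
If $\cN=\{0\}$, then $q(\ph)\ge(c'-O(\sqrt\delta))\|\ph\|^2$ on $L^2(0,\tau_*+\delta)$ with $c'>0$, again because $k$ is bounded. For small $\delta$ this contradicts the definition of $\tau_*$.

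Let $0\ne\ph_0\in\cN$. On $[0,\tau_*]$ we have $\ph_0=-H^{-1}k*\ph_0$, so $\ph_0$ is bounded. As $k$ has bounded variation, $k*\ph_0$ is bounded and Lipschitz continuous on $\R$. Let $\ph_1$ be the derivative of $\ph_0$ on $(0,\tau_*)$. Differentiating the equation gives
\[
H\ph_1+k*\ph_1+k(\theta)\ph_0(0)-k(\theta-\tau_*)\ph_0(\tau_*)=0\quad\mbox{on }(0,\tau_*).
\]
Take the inner product with $\ph_0$. The first two terms drop out, and the equation for $\ph_0$ at the endpoints leaves
\[
\ph_0(0)^TH\ph_0(0)=\ph_0(\tau_*)^TH\ph_0(\tau_*).
\]
Suppose that $\ph_0(\tau_*)=0$. Then $\ph_0(0)=0$, so $\ph_1\in\cN$ and $\int\ph_1=0$. By \eqref{q}, $\int\hat\ph_1^*\Phi(1/\nu)\hat\ph_1\,d\nu=0$. The matrix $\Phi(1/\nu)$ is positive semidefinite, and definite for large $\nu$. So the entire function $\hat\ph_1$ vanishes, and $\ph_0=0$, a contradiction.

The function $H\ph_0+k_0*\ph_0$ is constant on $(0,\tau_*)$ and is a decaying exponential polynomial on each of the two remaining half-lines. Its Fourier transform $\Phi(1/\nu)\hat\ph_0(\nu)$ therefore has the form $p+e^{-i\tau_*\nu}\tilde p$. The same is true of $\hat\ph_0$, because $\Phi$ is invertible as a rational matrix. If $\tilde p=0$, then $\hat\ph_0$ is rational, entire and square integrable, and hence zero. \qed

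\subsection{Proof of Lemma~\ref{L-test}}\label{A4}

We begin with two expansions that are also used in Section~\ref{A5}. Let $L$ be a Lipschitz constant of $\Phi$ on $\R$. Insert \eqref{four} and \eqref{four2} into \eqref{def}, and use $|\coth x-1/x|\le\min\{1,|x|\}$ and $|\tanh x|\le1$. This gives
\[
-D(0)=q(\ph)+\int e^{-\theta/\gamma}\ph^TH\ph\,d\theta+\cR,
\]
where
\begin{equation}\label{rem}
|\cR|\le L\Omega\Bigl(\frac1{2\pi}\int\min\{1,\Omega|\nu|\}\,|\hat\ph|^2d\nu+\|\Pi f\|^2\Bigr)\le L\Omega S(0).
\end{equation}
In particular, $\cR=o(\gamma)$ if $\ph$ converges in $L^2$ and $\Pi f\to0$. For $\ell\in\R$ define
\[
W(\theta)=(1+e^{-\theta/\gamma})H+e^{(\theta-\tau_*)/\gamma-\ell}I,\qquad \cJ(\ph)=\langle\ph,W\ph+k*\ph\rangle .
\]
The formula for $N$ in Lemma~\ref{L-trans} gives the first expansion,
\begin{equation}\label{exp1}
e^{-\ell}\Gamma N-D(0)=\cJ(\ph)+\cR+\cR',\qquad 0\le\cR'\le2e^{-\ell}\Gamma S(0).
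\end{equation}

Now fix $\ell$ and $\ph_0\in\cN$ with $\|\ph_0\|=1$. Put
\[
g=-k*\ph_0,\qquad\ph_\Omega=W^{-1}g,\qquad\zeta=\ph_\Omega-\ph_0=\bigl(W^{-1}-\one_{[0,\tau_*]}H^{-1}\bigr)g.
\]
The function $g$ is bounded and continuous, and it equals $H\ph_0$ on $[0,\tau_*]$. From the definition of $W$,
\[
|\zeta(\theta)|=O\bigl(e^{-|\theta|/\gamma}+e^{-|\theta-\tau_*|/\gamma}\bigr),
\]
so $\|\zeta\|_1$ and $\|\zeta\|^2$ are $O(\gamma)$. To evaluate $\langle g,\zeta\rangle$, substitute $\theta=\gamma x$ for $\theta<\tau_*/2$ and $\theta=\tau_*+\gamma x$ for $\theta>\tau_*/2$. We have
\begin{gather*}
\int\Bigl(\frac1{1+e^{-x}}-\one_{x>0}\Bigr)dx=0,\\
\int\bigl((H+e^{x-\ell}I)^{-1}-\one_{x<0}H^{-1}\bigr)dx=H^{-1}(\ell I+\log H).
\end{gather*}
Dominated convergence therefore gives $\langle g,\zeta\rangle=\gamma(a\ell+b)+o(\gamma)$, with $a,b$ from \eqref{ab}.

Next, $W\ph_\Omega+k*\ph_\Omega=k*\zeta$. Hence $\cJ(\ph_\Omega)=-\langle g,\zeta\rangle+\langle\zeta,k*\zeta\rangle$, and $\cJ(\ph_\Omega+\chi)=\cJ(\ph_\Omega)+2\langle\chi,k*\zeta\rangle+\cJ(\chi)$ for all $\chi$ in the space of Lemma~\ref{L-trans}. This gives the second expansion,
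\begin{equation}\label{exp2}
\cJ(\ph_\Omega+\chi)=\cJ(\chi)-\gamma(a\ell+b)+o(\gamma)+O(\gamma\|\chi\|_1).
\end{equation}

To prove the lemma, let $\ph_0$ attain the maximum in \eqref{cstar}, take $\ell=1-b/a$, and let $y$ correspond to $\ph_\Omega$. This is possible because $\ph_\Omega$ decays like $e^{-|\theta|/\gamma}$. Since $|\ph_\Omega|=O(1/(1+e^{-\theta/\gamma}))$, we have $\|\Pi f\|^2=O(\gamma)$. Also $\ph_\Omega\to\ph_0$ in $L^2$, so $S(0)\to1$ and $\cR=o(\gamma)$. By \eqref{exp1} and \eqref{exp2} with $\chi=0$,
\begin{align*}
D(0)&=e^{-\ell}\Gamma N+(a+o(1))\gamma S(0)\\
&\ge2\sqrt{(a+o(1))e^{b/a-1}\gamma\Gamma S(0)N}=(c_*+o(1))\sqrt{\Omega\Gamma S(0)N}.
\end{align*}
This is the claim. \qed

\subsection{Proof of Lemma~\ref{L-crit}}\label{A5}

Call $t$ \emph{critical} for $y$ if $t\ge t_0$ and $D(t)>0$, and put
\[
X(t)=\frac{\gamma S(t)}{\Gamma N}.
\]
Then $X(t)\ge\gamma\Omega^4$ for $t\ge t_0$. The letter $c$ denotes positive constants that depend only on the system and on $(F,K)$. When we consider one critical time, we shift and scale $y$ so that $t=0$ and $S(0)=1$, and we write $X,\Delta$ for $X(0),\Delta(0)$.

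\emph{Step 1: a rough bound.} Let $\ell\in\R$ be arbitrary and set $\mu=\gamma(1+\ell_+)$. Split $\ph=\ph_{\rm in}+\ph_{\rm out}$ with $\ph_{\rm in}=\ph\one_{[0,\tau_*]}$, and put
\[
\cE=\int\ph^T\bigl(W-\one_{[0,\tau_*]}H\bigr)\ph\,d\theta .
\]
The integral of $\|W^{-1}\|$ over the complement of $[0,\tau_*]$ is at most $c\mu$. By the Cauchy--Schwarz inequality and the definition of $W$,
\begin{equation}\label{out}
\|\ph_{\rm out}\|_1^2\le c\mu\cE,\qquad\|\ph_{\rm out}\|^2+\int e^{-\theta/\gamma}|\ph|^2d\theta\le c\,\cE .
\end{equation}
We have $\cJ(\ph)=q(\ph_{\rm in})+\cE+\langle2\ph_{\rm in}+\ph_{\rm out},k*\ph_{\rm out}\rangle$. The last term has modulus at most $c\sqrt{\mu\cE}\,\|\ph\|+c\mu\cE$. So, whenever $\mu$ is below a fixed threshold,
\begin{equation}\label{rough}
\cJ(\ph)\ge q(\ph_{\rm in})+\tfrac12\cE-c\mu\|\ph\|^2\ge-c\mu\|\ph\|^2 .
\end{equation}

At a critical time choose $\ell=-\log X$. Then $e^{-\ell}\Gamma N=\gamma$ and $\mu=O(\Omega\log(1/\Omega))$. Combining \eqref{rem}, \eqref{exp1} and \eqref{rough}, we obtain
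\begin{equation}\label{env}
\Delta+q(\ph_{\rm in})+\tfrac12\cE\le c\gamma\bigl(1+(\log(1/X))_+\bigr)=o(1).
\end{equation}
All terms on the left are nonnegative, so (i) follows.

\emph{Step 2: compactness.} Consider any sequence of signals and critical times with $\Omega\to0$. By \eqref{out} and \eqref{env}, $\ph_{\rm out}\to0$ in $L^1$ and $L^2$, and $\Pi f\to0$. By \eqref{coer} and \eqref{env}, a subsequence satisfies
\[
\ph\to\ph_0\ \mbox{ in $L^1$ and $L^2$},\qquad\ph_0\in\cN,\quad\|\ph_0\|=1.
\]
Formula \eqref{four} defines an isometry of $L^2$ that sends $\hat\ph$ to $\hat f\one_{|\omega|>\Omega}$. The images of the continuous function $\hat\ph_0$ converge for $\omega\ne0$ to $(i/\omega)\hat\ph_0(1/\omega)$. This limit has the same norm, so the convergence holds in $L^2$. Along the subsequence we conclude that
\begin{equation}\label{flim}
f\to f_0\ \mbox{ in }L^2,\qquad\hat f_0(\omega)=\frac i\omega\,\hat\ph_0(1/\omega).
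\end{equation}
If (ii) failed, there would be such a sequence with $S(-h)>\vartheta$ and $h\to\infty$. This contradicts \eqref{flim}, so (ii) holds.

\emph{Step 3: the sharp bound at one critical time.} We claim that, uniformly over critical times and for small $\Omega$,
\begin{equation}\label{sharp}
X\le c,\qquad X\Delta^2/\gamma^2\le\pi c_*^2+o(1).
\end{equation}
It suffices to check this along subsequences as in Step~2 on which $X$ tends to a limit $X_\infty\in[0,\infty]$.

For fixed $\ell$, the function $\chi=\ph-\ph_\Omega$ tends to zero in $L^1$ and $L^2$. So $\cJ(\chi)\ge-o(\gamma)$ by \eqref{rough}. Also $\cR=o(\gamma)$. Thus \eqref{exp1} and \eqref{exp2} give
\begin{equation}\label{tangent}
0<\Delta/\gamma\le a\ell+b+e^{-\ell}/X+o(1).
\end{equation}
Choosing $\ell$ with $a\ell+b<0$ excludes $X_\infty=\infty$. If $X_\infty=0$, then $X\Delta^2/\gamma^2\to0$ by \eqref{env}. Otherwise choose $e^{-\ell}=aX_\infty$ and put $z=\ell+1+b/a$. Then \eqref{tangent} reads $0<\Delta/\gamma\le az+o(1)$. Hence $z\ge0$ and
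\[
\limsup X\Delta^2/\gamma^2\le a\,e^{1+b/a}z^2e^{-z}\le4a\,e^{b/a-1}\le\pi c_*^2 .
\]
This proves \eqref{sharp}. In unnormalized terms, its second inequality says that
\begin{equation}\label{sharp2}
\Delta(t)^2S(t)\le(c_*^2+o(1))\,\Omega\Gamma N\quad\mbox{at all critical times.}
\end{equation}

\emph{Step 4: the relevant critical times cluster.} Fix $X_0\in(0,1)$, and let $\mathcal T$ be the set of critical times of $y$ with $X(t)\ge X_0$. We claim that, uniformly in $y$,
\begin{equation}\label{cluster}
S(t_1)/S(t_2)=1+o(1)\qquad\mbox{for }t_1,t_2\in\mathcal T.
\end{equation}
Suppose not. By the first inequality in \eqref{sharp}, there is then a sequence with $t_1<t_2$ and $S(t_1)/S(t_2)\to\lambda^2$, where $0<\lambda<1$. By (ii), $t_2-t_1$ is bounded, and we may assume that it tends to some $h_0\ge0$. We may also assume that the normalized pasts at $t_1$ and $t_2$ converge to $f_1$ and $f_2$ as in \eqref{flim}.

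In the limit, $f_2(t)=\lambda f_1(t+h_0)$ for $t<-h_0$. Since $\|f_1\|=\|f_2\|=1$ and $\lambda<1$, we have $h_0>0$. The function $f_2-\lambda f_1(\cdot+h_0)$ has compact support, so $\hat f_2-\lambda e^{ih_0\omega}\hat f_1$ is entire.

By Lemma~\ref{L-null} and \eqref{flim}, $\hat f_l=p_l+e^{-i\tau_*/\omega}\tilde p_l$ for $l=1,2$, with rational $p_l$ and $\tilde p_l\ne0$. Therefore
\[
e^{-i\tau_*/\omega}\bigl(\tilde p_2(\omega)-\lambda e^{ih_0\omega}\tilde p_1(\omega)\bigr)
\]
is meromorphic at $\omega=0$. The first factor has an essential singularity there, so the second vanishes identically. Then $e^{ih_0\omega}$ is rational, which is false. This proves \eqref{cluster}.

\emph{Step 5: proof of (iii).} For $t\ge t_0$ we have $\bar\Delta(t)^2\le\Delta_1(t)^2+\Delta_2(t)^2$. Here $\Delta_1(t)$ is the supremum of $\Delta(t')$ over the times $t'\ge t$ in $\mathcal T$, and $\Delta_2(t)$ is the supremum over the other critical times $t'\ge t$. Empty suprema are zero. By \eqref{sharp2} and \eqref{cluster},
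\[
\int_{t_0}^\infty\Delta_1^2|y|^2dt\le\sup_{\mathcal T}\Delta^2\cdot\sup_{\mathcal T}S\le(c_*^2+o(1))\,\Omega\Gamma N.
\]
The function $X$ is increasing, and $|y|^2dt=(\Gamma N/\gamma)\,dX$. So \eqref{env} gives
\[
\int_{t_0}^\infty\Delta_2^2|y|^2dt\le c\,\Omega\Gamma N\int_0^{X_0}\bigl(1+\log(1/X)\bigr)^2dX .
\]
The last integral tends to zero with $X_0$. Letting first $\Omega\to0$ and then $X_0\to0$ proves (iii). \qed

\end{document}
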